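# An Insurer with One State Variable: Lower Bounds for Exact End Terms in Infinite Horizon Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a class of infinite horizon stochastic programs with piecewise linear-quadratic cost and $L\ge2$ scenarios per period, Korf gave an explicit formula of size $O(L^\nu)$ for the $\nu$-th value iterate. We show that exponential size is unavoidable even when the state is a single number. For each rational discount factor we construct one stationary insurer, with rational data, truncated quadratic utility and the claim reserve as its only state, whose $\nu$-th iterate has doubly exponentially many quadratic pieces. We also show that, for insurers of this kind, no algorithm decides whether a given portfolio is optimal. Both results concern exact computation. The examples have many regions and scenarios, and one region with a certain profit.

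**Keywords:** infinite horizon, stochastic programming, piecewise linear-quadratic, value iteration, claim reserves, lower bounds, undecidability

## 1. Introduction

An insurer who plans for an indefinite future must in practice solve a problem with finitely many stages, and summarize the remaining ones by an end term. Korf [9] obtains end terms by applying the dynamic programming operator $W$ repeatedly to a starting function $h$. With a piecewise linear-quadratic cost, each iterate has the explicit form

$$W^\nu h(x)=\sup_{v\in V}\{v\cdot(q-Cx)-\tfrac12v\cdot\Sigma v\}+\text{constant},\tag{1}$$

where $V$ is polyhedral and $\Sigma$ is symmetric positive semidefinite [9, Proposition 6.4]. With $L\ge 2$ scenarios per period, her set $V$ is described by on the order of $L^\nu$ inequalities.

The most promising place to improve on this is a problem with one state variable. The end term is then a convex function on a line, and one could simply list its quadratic pieces. Exact recursions on univariate functions work well for total variation problems on trees [8] and for storage problems [5].

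We show that this fails already for the simplest version of the insurer in [9]. There is a fixed insurer, and a constant $C$, for which $W^\nu h$ has at least $2^{2^{\lfloor\nu/C\rfloor}}$ pieces whenever $\nu\ge C$. This holds for every starting function in a natural class, defined in §2, that includes Korf's. Consequently every formula (1) for it needs at least $2^{\lfloor\nu/C\rfloor}$ inequalities. Only the base of the exponential in [9] can be improved; we do not determine the best base. We also show that optimality of a given portfolio in the infinite horizon problem is undecidable.

Exponentially many pieces are known to occur in one-parameter linear and quadratic programs [14], [4], [12]. There the bound is exponential in the size of a program whose data grow with it. Here the data are fixed, and successive stages communicate through one number. Exact solution of finite-horizon problems with a scalar state is known to be #P-hard [6]. Undecidability is known for partially observed decision processes [11] and for stability of predictive control [10], both with multidimensional states. We know of no earlier doubly exponential bound or undecidability result for convex problems with a scalar state. Approximation is a different matter: broad classes of such problems have fully polynomial approximation schemes [6], [7].

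Section 2 sets up the model. Section 3 shows that the claim scenarios can be chosen so that $W$ carries out a prescribed recursion on prescribed intervals. The device of subtracting a fixed quadratic from the value function goes back to Boldrin and Montrucchio [3].

Section 4 contains the source of the growth. Feeding an oscillating function into itself can square its number of zeros, as in the sawtooth constructions of [16]. In a convex problem, however, the oscillations become doubly exponentially small, and fixed data cannot magnify them quickly enough. We therefore first build a function with zeros at exponentially many orders of magnitude.

Section 5 stores this construction in the digits of the initial reserve, and derives the lower bounds. It uses Minty's parametrization [13] of a monotone graph, in the form known in circuit theory as scattering variables [1]. Section 6 proves undecidability.

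## 2. An insurer with one state variable

We take the model of [9, §2], omit investment and borrowing, and let contracts take effect in the period in which they are chosen. A rational discount factor $\delta\in(0,1)$ is fixed throughout, and $t_+=\max(t,0)$.

(i) *(Utility function).* The utility of a reserve $x\ge0$ is $64-(8-x)_+^2$. This is Korf's utility with saturation level $8$.

(ii) *(States, controls and dynamics).* The portfolio $u_t$ lists the units insured in each of finitely many regions, and
$$x_t=x_{t-1}+(\bar p-\xi_t)\cdot u_t .$$
Here $\bar p$ is the vector of premiums. The claim vectors $\xi_t\ge0$ are i.i.d. with $L$ possible values, and $u_t$ is chosen before $\xi_t$ is observed.

(iii) *(Constraints).* We require $x_t\ge0$ and $0\le u_t\le M$. One region, the *sure region*, yields a profit of $1$ per unit in every scenario and has upper bound $4$.

(iv) *(Objective function).* The value function $Q(x)$ is the minimum of $E\sum_{t\ge0}\delta^t(8-x_t)_+^2$ when $x_0=x$.

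By an *insurer* we mean such a problem with rational data. It belongs to the best behaved class in [9]. The cost has the form required in [9, §6] and is bounded on its domain, the controls are bounded, $\operatorname{dom}Q=[0,\infty)$ is known, and the row $\bar p-\xi$ is nonzero.

(v) *(Finite-horizon approximations).* Functions of the reserve are $+\infty$ for $x<0$. The $\nu$-stage problem with end term $h$ has value $W^\nu h$, where
$$Wh(x)=(8-x)_+^2+\delta\inf_{0\le u\le M}Eh\big(x+(\bar p-\xi)\cdot u\big),\qquad x\ge0 .$$

Let $K=64/(1-\delta)$. A convex function $h:[0,\infty)\to[0,K]$ is *admissible* if it vanishes on $[8,\infty)$. Examples are $0$ and Korf's starting function $(8-x)_+^2/(1-\delta)$. An admissible function is *regular* if it is $K$-Lipschitz and equals $(8-x)_+^2$ on $[4,\infty)$.

**Lemma 2.1** (regularity of iterates)**.** *If $h$ is admissible, then $Wh$ is regular. The function $Q$ is regular.*

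**Proof.** The infimum in the definition of $Wh$ is a convex function of $x$. Insuring only the four sure units shows that it lies in $[0,K]$ on $[-4,\infty)$ and vanishes on $[4,\infty)$. Its slopes on $[0,\infty)$ therefore lie in $[-K/4,0]$. The first claim follows, since $64+\delta K=K$ and $16+K/4\le K$. By the usual contraction argument, $Q=WQ$ is the uniform limit of $W^\nu0$. So $Q$ is admissible, and hence regular. □

As usual, the optimal first portfolios of the infinite horizon problem are the minimizers in $WQ(x)$.

## 3. Prescribing the recursion for the value function

All data in this section are rational. Put
$$\chi(x)=(2-\tfrac54x)^2,\qquad B(x)=(8-x)^2+\tfrac\delta2\chi(x).$$
A regular $h$ supplies squares through the identities
$$h(8-t)=t_+^2,\qquad h(8-t)+h(8+t)=t^2\qquad(|t|\le1).\tag{2}$$

Fix finitely many disjoint nondegenerate closed intervals $J\subset(0,1)$, called *windows*. Fix also a function $g$ that is convex and piecewise affine on each window. The symbol "const" denotes a quantity that may depend on the window and on $h$, but not on $x$ or on the decisions.

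**Lemma 3.1** (switching scenarios on and off)**.** *Given the windows, $g$, and a bound $\bar\beta$, there are $\varepsilon,\varepsilon',\bar\pi>0$, with $\varepsilon'\le\delta/8$, that have the following property.*

*Let $\pi_0\in[\delta/4,\delta/2]$. For each window $J$, let there be given a box $E_J$, finitely many weights $\pi_{Ji}>0$, and affine maps $y_{Ji}:J\times E_J\to[0,9]$ with $|\partial_xy_{Ji}|\le\bar\beta$. Suppose $\sum_{J,i}\pi_{Ji}\le\bar\pi$. Then there is an insurer such that, for regular $h$ and $x\in J$,*
$$Wh(x)=(8-x)^2+(\pi_0+\varepsilon')\chi(x)+\varepsilon g(x)+\mathrm{const}+\min_{e\in E_J}\sum_i\pi_{Ji}\,h(y_{Ji}(x,e)).\tag{3}$$
*A portfolio consists of a common block and, for each window, a block identified by translation with a point of its box. It is optimal at $x\in J$ if and only if the common block takes an explicit value depending only on $x$, and the block of $J$ attains the minimum in (3).*

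**Proof.** Let $0=m_0<m_1<\dots<m_N=1$ list $0$, $1$, the ends of the windows and the kinks of $g$. For small $\varepsilon_1>0$, the slope of $\chi+\varepsilon_1g$ is smaller at the right end of each window than at the left end of the next. Hence there is a convex function $\Phi$ on $[0,1]$ such that:

- $\Phi=\chi+\varepsilon_1g+\mathrm{const}$ on each window;
- $\Phi$ is a strictly convex quadratic on each cell $[m_{k-1},m_k]$;
- $\Phi'$ jumps by at least some $c_0>0$ at each interior $m_k$.

On the $k$-th cell write $\Phi(m_{k-1}+t)=\alpha_k\lambda_k(t)^2$ plus a constant, with $\alpha_k>0$, $\lambda_k$ affine and $|\lambda_k|\le1$.

Translate each box so that its lower corner is $0$, and write $y_{Ji}=\ell(x)+d\cdot e$, suppressing indices. Then $|d\cdot e|\le9$ on the box. Extend $\ell$ continuously to $[0,1]$ so that it is $18$ on every other window, affine between windows, and constant on the two outer cells. Its slopes $\ell_k$ on the cells are bounded in terms of $\bar\beta$ and the windows.

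The common block consists of the sure amount $u_*\in[0,4]$ and amounts $u_0\in[0,1]$ and $v_k\in[0,m_k-m_{k-1}]$. Put
$$\varsigma=x+u_*-4u_0-\textstyle\sum_kv_k .$$
We specify each scenario by the next reserve and by its weight, which is $\delta$ times its probability.

| weight | next reserve |
|---|---|
| $\pi_0$ | $\varsigma+6u_0+\frac54\sum_kv_k$ |
| $\varepsilon'\alpha_k$, for each $k$ and each sign | $\varsigma+8u_0\pm(\lambda_k(0)u_0+\lambda_k'v_k)$ |
| $\pi_{Ji}$ | $\varsigma+\ell(0)u_0+\sum_k\ell_kv_k+d\cdot e_J$ |
| $\bar\pi$ | $\varsigma$ |
| the remainder of $\delta$ | $\varsigma+9u_0$ |

For small $\varepsilon'$ and $\bar\pi$ the remainder is positive. Each next reserve is $x+u_*$ plus a linear function of the other amounts. Taking the premiums large enough makes the claims nonnegative, so this is an insurer.

Fix $x\in J$. Let $\bar v$ be obtained by filling $v_1,v_2,\dots$ in order until their sum is $x$. Call a portfolio *standard* if its common block is $(4,1,\bar v)$. It then has $\varsigma=0$, and the scenarios of the other windows lead to reserves of at least $9$, which cost nothing. By (2), minimizing over standard portfolios gives (3) with $\varepsilon=\varepsilon'\varepsilon_1$.

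Now take any portfolio of finite cost with $u_*=4$. The fourth row forces $\varsigma\ge0$. Put $\Delta=1-u_0$, so that $\sum_k(v_k-\bar v_k)=4\Delta-\varsigma$. We compare its cost with that of the standard portfolio having the same blocks $e_J$.

In the first row the next reserve is $6+\frac54x-\Delta-\frac14\varsigma$. Since $h'(6+\frac54x)\le-\frac32$, the cost of this row rises by at least $\frac{3\delta}{32}(\Delta+\varsigma)$.

In the second row the next reserves differ from $8\pm\lambda_k(v_k)$ by at most $\varsigma+9\Delta$. Let $D_k$ be the derivative of $\alpha_k\lambda_k^2$ at $\bar v_k$, and let $x$ lie in cell $j$. Then
$$(D_k-D_j)(v_k-\bar v_k)\ge c_0|v_k-\bar v_k|\qquad(k\ne j).$$
By convexity and the identity for $\sum_k(v_k-\bar v_k)$, the cost of this row rises by at least
$$\varepsilon'\big[\tfrac12c_0|v-\bar v|_1-C(\Delta+\varsigma)\big].$$

The cost of the third and fourth rows changes by at most $C\bar\pi(\Delta+\varsigma+|v-\bar v|_1)$, and that of the last row cannot fall. Here $C$ depends only on $K$, $\Phi$, $\bar\beta$ and the windows.

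Choose $\varepsilon'$ small, and then $\bar\pi$ small. The total change is then positive unless the portfolio is standard. Finally, if $u_*<4$, raising it to $4$ does not raise the cost and makes $\varsigma>0$. So such a portfolio is not optimal either. □

To remove the known quadratic part from (3), we measure slopes relative to $B$. Let
$$\mathcal G(h)=\{(x,p):B'(x)+p\in\partial h(x)\}.$$

**Theorem 3.2** (prescribed recursions)**.** *For each window $J$ fix a finite list of affine maps $y_i(x,e)$, the* calls *of $J$, with $y_i(J\times\{0\})\subset(0,2)$. The dimension of $e$ may depend on $J$ and may be zero. Then there are $\Gamma\ge1$ and $\varepsilon,\theta_0>0$ with the following property.*

*Let $0<\theta\le\theta_0$. For each $J$, let $\psi_J(e)$ be $\theta\Gamma|e|^2$ plus a nonnegative combination of functions $(\lambda\cdot e)_+^2$. Then there are $\bar r>0$ and an insurer such that, for regular $h$ and $x\in J$,*
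$$(Wh-B)(x)=\varepsilon g(x)+\mathrm{const}+\min_{|e|_\infty\le\bar r}\Big\{\psi_J(e)+\theta\sum_i(h-B)(y_i(x,e))\Big\}.\tag{4}$$
*The minimand is strictly convex in $e$, and the optimal portfolios are as described in Lemma 3.1. Moreover, suppose $x\in\operatorname{int}J$, $|e|_\infty\le\bar r$, $s\in\partial g(x)$, $(y_i(x,e),p_i)\in\mathcal G(h)$ for all $i$, and*
$$\nabla\psi_J(e)+\theta\sum_ip_i\nabla_ey_i=0.\tag{5}$$
*Then $e$ is the minimizer, and*
$$\Big(x,\ \varepsilon s+\theta\sum_ip_i\,\partial_xy_i\Big)\in\mathcal G(Wh).\tag{6}$$

In particular, $\psi_J$ may be any quadratic form that dominates $\theta\Gamma|e|^2$.

**Proof.** Choose $\Gamma$ so that, for every window,
$$\phi_J(x,e)=\Gamma(\chi(x)+|e|^2)-\textstyle\sum_iB(y_i(x,e))$$
has a positive definite Hessian. Up to a constant, $\phi_J$ is a positive combination of squares of affine functions. Scale these functions to have absolute value less than $1$ on $J\times\{0\}$. Let $\bar\beta$ bound their slopes in $x$ and those of the calls, and take the constants of Lemma 3.1.

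By (2), for small $e$ the function $\theta\phi_J+\theta\sum_ih(y_i)$ has the form of the sum in (3), up to a constant. Its weights are proportional to $\theta$. Choose $\theta_0$ so that their total is at most $\bar\pi/2$ and $\theta_0\Gamma\le\delta/8$.

The terms of $\psi_J-\theta\Gamma|e|^2$ are supplied by
$$(\lambda\cdot e)_+^2=T^{-2}h(8-T\lambda\cdot e).$$
Take $T$ so large that these weights total at most $\bar\pi/2$. Then take $\bar r$ so small that (2) applies throughout and all arguments lie in $[0,9]$. With $\pi_0=\delta/2-\varepsilon'-\theta\Gamma$, formula (3) becomes (4).

Adding $B(x)+\varepsilon g(x)$ to the minimand gives
$$(B-\theta\Gamma\chi+\varepsilon g)(x)+\theta\phi_J(x,e)+\big(\psi_J(e)-\theta\Gamma|e|^2\big)+\theta\textstyle\sum_ih(y_i),$$
which is strictly convex in $(x,e)$. Under (5) it has a subgradient with $e$-component $0$ and $x$-component $B'(x)+\varepsilon s+\theta\sum_ip_i\partial_xy_i$. So $e$ is the minimizer, and this $x$-component is a subgradient of $Wh$ relative to $J$. Since $x$ is interior and $Wh$ is convex, (6) follows. □

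Every choice in these two proofs is governed by explicit rational inequalities. The insurer can therefore be computed from the data.

## 4. Short programs with many pieces

### 4.1 Operations on signals

Put $\kappa=1/100$. A *signal* is a $1$-Lipschitz piecewise affine function on $\mathbb R$ with finitely many pieces. An *operation* with $k\ge0$ inputs is given by a rational vector $\sigma$ and a rational symmetric matrix $S$ such that, in Euclidean norms,
$$|\sigma|/10+\|S\|/100<1.\tag{7}$$
It maps signals $f_1,\dots,f_k$ to the function $f$ defined by
$$a_i=\sigma_ia+\sum_jS_{ij}b_j,\qquad b_i=\kappa f_i(a_i),\qquad f(a)=\sum_i\sigma_ib_i .\tag{8}$$
Since $\kappa\|S\|<1$, these equations have a unique solution, and it is piecewise affine in $a$. They can be rewritten as
$$N\begin{pmatrix}a\\ (f_i(a_i)/10)_i\end{pmatrix}=\begin{pmatrix}f(a)\\ (a_i/10)_i\end{pmatrix},\qquad N=\begin{pmatrix}0&\sigma^T/10\\ \sigma/10&S/100\end{pmatrix}.\tag{9}$$
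By (7), $\|N\|<1$. Subtracting (9) for two values of $a$ and comparing norms shows that $f$ is again $1$-Lipschitz.

There are finitely many *registers*, each holding a signal. Initially one holds the constant $1$, one holds $R(a)=\frac12a_+$, and the rest hold $0$. An *instruction* updates all registers simultaneously. Each receives either $R$, or the result of an operation whose inputs are current registers or their negatives, with repetitions allowed. A *program* is a finite sequence of instructions.

We use three basic operations.

*Multiples of constants.* A constant signal can be multiplied by any fixed rational $c$. Use $k>100c^2$ copies of it, with $\sigma_i=100c/k$ and $S=0$.

*Shifted sums.* An input holding the constant $100\Delta$, with $\sigma_j=0$, has $b_j=\Delta$. Through $S_{ij}$ it shifts the arguments of the other inputs. This gives $\kappa\sum_i\pm f_i(a+c_i\Delta)$ for fixed rationals $|c_i|\le1$.

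*Substitution.* For signals $f$ and $\tilde f$, let
$$[f,\tilde f](a)=b_1-\kappa f(a),\qquad\text{where } b_1=\kappa f(a+b_2),\quad b_2=\kappa\tilde f(b_1).\tag{10}$$
The inputs are $f,\tilde f,-f$, with $\sigma=(1,0,1)$, $S_{12}=S_{21}=1$ and all other entries zero.

Apart from multiples of constants, each operation below has at most seven inputs and coefficients in $[-1,1]$, so (7) holds. Every instruction reloads $R$ and maintains the constant register.

### 4.2 Zeros at many scales

A *crossing* of $f$ with radius $r$ is a zero $z$ such that $f$ is affine with nonzero slope on $[z-r,z+r]$. Fix a number $\zeta>0$. Call $f$ *$(k,\gamma)$-rich* if, for every $r\le1$ with $\gamma r\ge\zeta$, it has $k$ crossings in $[-r,r]$, each with radius $\gamma r$ and slope of absolute value at least $\gamma$.

**Lemma 4.1** (two crossings at every scale)**.** *There is a finite set of instructions such that, for each $m\ge5$, a program of length $3m+O(1)$ produces a $(2,\kappa^{9m})$-rich signal, for some $\zeta\le\kappa^{m(2^m-1)}$.*

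**Proof.** *Step 1: starting values.* Set the constant register to $100$. Form $\kappa[R(a)-R(-a)]$ and multiply it by $\kappa$ a further $m-1$ times. This gives $A_0(a)=\frac12\kappa^ma$. In the last of these instructions also form
$$\begin{aligned}E_0(a)&=\kappa\big[R(a+\tfrac12)-R(a+\tfrac14)-R(a-\tfrac14)+R(a-\tfrac12)\big],\\ Z_0(a)&=\kappa\big[-R(a+\tfrac12)+2R(a+\tfrac14)-2R(a-\tfrac14)+R(a-\tfrac12)\big].\end{aligned}$$
Both vanish for $|a|\ge\frac12$. For $|a|\le\frac14$ we have $E_0(a)=\kappa/8$ and $Z_0(a)=\kappa a/2$.

*Step 2: a table of small numbers.* For $j=0,\dots,m-1$, doubling the constant register each time, form
$$\begin{aligned}A_{j+1}(a)&=b-\kappa A_j(a),\\ Z_{j+1}(a)&=\kappa\big[Z_j(a)+Z_j(a-2^j)\big],\\ E_{j+1}(a)&=b_1+b_2-\kappa A_j(a)-\kappa E_j(a-2^j)+\kappa E_j(a),\end{aligned}$$
where
$$b=\kappa A_j(a+b),\qquad b_1=\kappa A_j(a+b_2),\qquad b_2=\kappa E_j(a-2^j+b_1).$$
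This is one fixed instruction. Each $A_j$ is linear. Writing $\kappa A_j(a)=\mu_ja$, we have
$$\mu_0=\tfrac12\kappa^{m+1},\qquad\mu_{j+1}=\kappa\mu_j^2/(1-\mu_j).$$
Put $r_0=\frac14$ and $r_{j+1}=r_j-2^{m+1}\mu_j$. Then $r_j\ge\frac16$ for all $j$.

We claim that $E_j$ has a constant value $e_{j,k}\in[0,1]$ within distance $r_j$ of each integer $k$ with $2^j-2^m\le k<2^m$. This holds for $j=0$. For the inductive step, let $k$ be in the range for $j+1$, and let $|a-k|\le r_{j+1}$. The values $b_2=\kappa e_{j,k-2^j}$ and $b_1=\mu_j(a+b_2)$ satisfy $|b_1|\le2^{m+1}\mu_j$, so they solve the defining equations. This proves the claim, with
$$e_{j+1,k}=\kappa(e_{j,k}+\mu_je_{j,k-2^j}).$$

Now form $Y=\kappa(Z_m-E_m)$. For $0\le k<2^m$, with binary digits $k_j$, and $|\eta|\le\frac16$, we obtain
$$Y(k+\eta)=s(\eta-z_k),\qquad s=\tfrac12\kappa^{m+2},\qquad z_k=\tfrac14\prod_j\mu_j^{k_j}.$$
The ratio $z_{k+1}/z_k$ equals $\mu_j/(\mu_0\cdots\mu_{j-1})=\mu_0\prod_{i<j}\kappa/(1-\mu_i)$ for some $j<m$. Hence
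$$\kappa^{2m+1}\le z_{k+1}/z_k\le\kappa^m.\tag{11}$$
Take $\zeta=z_{2^m-1}$, which satisfies the stated bound.

*Step 3: moving the table to the origin.* Form $T=[Y,R]$. Solving (10) for $|\eta|\le\frac18$, where $0\le b_2\le\kappa$, gives
$$T(k+\eta)=c\,(\eta-z_k)_+,\qquad c=\frac{\kappa^3s^2}{2-\kappa^2s}\ge\tfrac18\kappa^{2m+7}.$$
For $j=m-1,\dots,1$, halving the constant register each time, replace $T$ by $\kappa[T(a)+T(a+2^j)]$. Then replace it by $\kappa[T(a+1)-T(a)]$. For $0\le a\le\frac18$ the result is $\kappa^mc\,F(a)$, where
$$F(a)=\sum_k(-1)^{k+1}(a-z_k)_+ .$$
This is the length of the part of $\bigcup_{k\text{ even}}[z_{k+1},z_k]$ lying in $[0,a]$. One more operation, with $\sigma=(1,\frac12,\frac12,\frac12)$, produces a signal that on this range equals
$$f(a)=\kappa^{m+1}c\,\big[F(a)-\tfrac32F(a/2)\big].$$

*Step 4: the crossings.* Let $k\ge2$ be even and $z_k\le a\le2z_k$. By (11), $F(a)=F(z_k)\in[0.99z_k,z_k]$ and $F(a/2)=F(z_k)-z_k+a/2$. So $f$ has a crossing at $2z_k-\frac23F(z_k)$, with radius $z_k/3$. Its slope has absolute value $\frac34\kappa^{m+1}c\ge\gamma:=\kappa^{9m}$.

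Given $r\le1$ with $\gamma r\ge\zeta$, let $k$ be the largest even index with $z_k\ge r/4$. It exists because $z_0=\frac14$. By (11), those of $z_{k+1},\dots,z_{k+4}$ that exist are at least $\frac r4\kappa^{8m+4}\ge3\gamma r>\zeta$. None of them is the last entry, so all four exist. The crossings belonging to $k+2$ and $k+4$ are as required. □

### 4.3 Squaring the number of crossings

**Lemma 4.2** (self-substitution)**.** *If a signal $f$ is $(k,\gamma)$-rich with $\gamma\le\kappa^4$, then $[f,f]$ is $(k^2,\gamma^4)$-rich, for the same $\zeta$.*

**Proof.** Let $r\le1$ and $\gamma^4r\ge\zeta$, and put $r'=\kappa\gamma^2r/4$. Richness applies at both scales $r/2$ and $r'$. It gives $k$ crossings $z\in[-r/2,r/2]$ with radius $\gamma r/2$, and $k$ crossings $z'\in[-r',r']$ with radius $\gamma r'\ge\gamma^4r$.

Take one of each, with slopes $s$ and $s'$, and set $a_0=z+z'/(\kappa s)$. Then $|a_0-z|\le\gamma r/4$. For $a=a_0+\eta$ with $|\eta|\le\gamma^4r$, put
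$$t=\frac{\kappa s\eta}{1-\kappa^2ss'},\qquad b_1=z'+t,\qquad b_2=\kappa s't .$$
Since $|t|,|b_2|\le|\eta|$, the points $a$ and $a+b_2$ lie within the radius of $z$, and $b_1$ lies within that of $z'$. So $b_1,b_2$ solve (10), and
$$[f,f](a_0+\eta)=\frac{\kappa^3s^2s'}{1-\kappa^2ss'}\,\eta .$$
This slope has absolute value at least $\kappa^3\gamma^3/2\ge\gamma^4$.

Distinct crossings $z$ are more than $\gamma r/2$ apart. Hence the $k^2$ points $a_0$ are distinct, and they all lie in $[-r,r]$. □

**Theorem 4.3** (doubly exponential growth)**.** *There is a finite set of instructions such that, for each $n\ge1$, a program of length $7n+O(1)$ produces a signal with at least $2^{2^n}$ affine pieces in $[-1,1]$.*

**Proof.** Use Lemma 4.1 with $m=2n+4$, and then Lemma 4.2 $n$ times. The result is $(2^{2^n},\kappa^{9m4^n})$-rich. Since $9\cdot4^n\le2^m-1$, richness applies at $r=1$. An affine piece contains at most one crossing. □

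## 5. Finite-horizon approximations

### 5.1 Storing a program in the reserve

The reserve must carry three things: the name of a register, a program, and the argument of a signal. Take *labels* $q=1,\dots,\bar q$ and *letters* $d=1,\dots,D$, and put $\beta=4D+4$. For words $w$ define
$$y_\emptyset=0,\qquad y_{dw}=\frac{4d+y_w}{\beta},\qquad X_q(y)=\frac{2q+y}{2\bar q+2},\qquad x_{q,w}=X_q(y_w).$$
The windows are
$$J_{qd}=X_q\big([(4d-1)/\beta,\,(4d+2)/\beta]\big),\qquad d=0,\dots,D.$$
Since $0\le y_w<1$, we have $x_{q,\emptyset}\in J_{q0}$ and $x_{q,dw}\in J_{qd}$. All these points are farther than some fixed $\varrho>0$ from the ends of their windows.

On $J_{qd}$ with $d\ge1$, let $\ell_{q'}$ denote the affine map $X_q(y)\mapsto X_{q'}(\beta y-4d)$. It has slope $\beta$, maps the window into $(0,1]$, and sends $x_{q,dw}$ to $x_{q',w}$.

The argument of a signal will be carried by a small displacement from $x_{q,w}$. To separate it from $x_{q,w}$ we use one extra label, at whose points the value function has kinks. A kink forces one of the decisions to equal the displacement exactly.

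**Theorem 5.1** (running programs)**.** *For each finite set of instructions there are an insurer and constants $C,\Lambda>0$ with the following property. Let $f$ be the content of a register after a program of length $n\ge1$. Then there are $\bar x$ and $\tau>0$ such that*
$$\big(\bar x+\tau(a-f(a)),\ \Lambda\tau(a+f(a))\big)\in\mathcal G(W^\nu h)\tag{12}$$
*for all $|a|\le1$, all admissible $h$ and all $\nu\ge Cn$.*

*Suppose the last instruction forms $f$ by an operation (8) with at least one input. Then at the reserve in (12), every optimal first portfolio insures the amount $c_1+c_2(a_1-f_1(a_1))$ in a certain region. The region and the constants $c_1$ and $c_2>0$ do not depend on $a$, $h$ or $\nu$.*

**Proof.** Replacing every $f_i$ by $-f_i$ and $S$ by $-S$ in (8) replaces $f$ by $-f$. By keeping the negative of each register in a second register, we may therefore assume that no input is negated.

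Use one label per register, and two further labels $P$ and $U$. Use one letter per instruction, and a start letter that loads the initial contents $0,\pm R,\pm1$.

*The calls.* Let $g(x)=|x-x_{P,\emptyset}|$ on $J_{P0}$, let $g(x)=x$ on $J_{U0}$, and let $g=0$ elsewhere. Windows with $d=0$ have no calls. For $d\ge1$, the window $J_{Pd}$ has the call $\ell_P(x)$ twice, and $J_{Ud}$ has the call $\ell_U(x)$ once. None of these windows has a decision $e$.

If $q$ is a register and $d\ge1$, then $J_{qd}$ has a decision $\eta$ and the call $y_0=\ell_P(x-\eta)$. Further decisions and calls depend on what letter $d$ does to register $q$.

- For an operation with inputs $q_1,\dots,q_k$, add decisions $t_i$ and calls $y_i=\ell_{q_i}(x-\eta)+t_i$. Loading $0$ is the case $k=0$.
- For loading $\pm1$, add the call $y_1=\ell_U(x-\eta)\pm\eta$.
- For loading $\pm R$, add nothing.

*The functions $\psi$.* Take $\Gamma,\varepsilon,\theta_0$ from Theorem 3.2. Choose $\theta\le\min(\theta_0,1/100)$ with $\sqrt\theta$ rational and $2\theta\beta<1$. For an operation, let $\hat N=(I+N)(I-N)^{-1}$, with $N$ as in (9). This matrix is symmetric and positive definite. Put
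$$\psi(\eta,t)=\tfrac\Lambda2\,v\cdot\hat Nv,\qquad v=(\eta,-\sqrt\theta\,t).$$
For loading $\pm1$, put $\psi=\frac\Lambda2\eta^2$. For loading $\pm R$, put $\psi=\frac\Lambda2\big[(-\eta)_+^2+3^{\pm1}\eta_+^2\big]$. For large rational $\Lambda$ all of these are allowed in Theorem 3.2, which now provides the insurer and $\bar r$.

*The labels $P$ and $U$.* By Lemma 2.1, (6), and induction on the length $|w|$, the set $\mathcal G(W^\nu h)$ contains the following points whenever $\nu\ge|w|+2$:
$$(x_{P,w},\,p)\qquad\text{for }|p|\le\varepsilon(2\theta\beta)^{|w|},\tag{13}$$
$$\big(x_{U,w}+t,\ \varepsilon(\theta\beta)^{|w|}\big)\qquad\text{for }|t|\le\varrho\beta^{-|w|}.\tag{14}$$

*The induction.* Let the program be $d_1,\dots,d_n$. Let $w_0$ consist of the start letter followed by $l$ arbitrary letters, with $l$ to be chosen, and let $w_j=d_jw_{j-1}$. Put
$$\tau_0=\frac{\theta\varepsilon(\theta\beta)^l}{2\Lambda},\qquad\tau_j=10\sqrt\theta\,\tau_{j-1}.$$
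There is a constant $C_1\ge2$ such that, in each of the finitely many operations, the numbers $|a_i|$, $|f_i(a_i)|$ and $|f(a)|$ are at most $C_1(|a|+\max_i|f_i(0)|)$. In particular, after $j$ instructions every register satisfies $|f(0)|\le C_1^j$.

We claim that if register $q$ holds $f$ after $j$ instructions, then (12) holds with $\bar x=x_{q,w_j}$ and $\tau=\tau_j$, for $|a|\le(2C_1)^{2n-j}$ and $\nu\ge l+j+3$. For such $a$, the arguments $a_i$ lie in the range allowed at step $j-1$.

Set $\eta=\tau_j(a-f(a))$ and $x=x_{q,w_j}+\eta$. The call $y_0$ then lands exactly on a point $x_{P,w}$, where (13) leaves $p_0$ free within an interval. Choose $p_0$ so that
$$\theta\beta\sum_{i\ge0}p_i=\Lambda\tau_j(a+f(a)),\tag{15}$$
with the other $p_i$ as specified below. All calls have slope $\beta$ in $x$, so (6) will give the claim once (5) is checked.

For an operation, the inductive hypothesis lets us take
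$$t_i=\tau_{j-1}(a_i-f_i(a_i)),\qquad p_i=\Lambda\tau_{j-1}(a_i+f_i(a_i)).$$
Let $\alpha$ be the vector to which $N$ is applied in (9). Then $v=\tau_j(I-N)\alpha$, so $\hat Nv=\tau_j(I+N)\alpha$. This gives
$$\partial_\eta\psi=\Lambda\tau_j(a+f(a)),\qquad\partial_{t_i}\psi=-\theta p_i .$$
Together with (15), these equations are (5).

For loading $\pm R$, direct substitution gives $\psi'(\eta)=\Lambda\tau_j(a+f(a))$, and (5) follows from (15).

For loading $\pm1$ we have $j=0$. Take $p_1$ from (14), so that $\theta p_1=2\Lambda\tau_0$. Then $\psi'(\eta)\pm\theta p_1=\Lambda\tau_0(a\pm1)$, and again (5) follows from (15).

*The choice of $l$.* All the numbers $\eta,t_i,p_i$ used above, including $p_0$, have absolute value at most $C_2^n(\theta\beta)^l$. The constant $C_2$ depends on neither the program nor $l$. The uses of Theorem 3.2, (13) and (14) are therefore justified if
$$C_2^n(\theta\beta)^l\le\min\big\{\bar r,\ \varrho\beta^{-l},\ \varepsilon(2\theta\beta)^{l+n}\big\}.$$
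We take the original $\theta$ small enough that also $2\theta\beta^2<1$. Then each increase of $l$ by one at least halves the ratio of the left side to each term on the right. So $l=C_3n$ suffices, for a constant $C_3$.

The case $j=n$ of the claim is (12). The last assertion follows from the formula for $t_1$ and the uniqueness of the minimizer in (4). □

### 5.2 Lower bounds for end terms

The *pieces* of a piecewise quadratic function are the maximal nondegenerate intervals on which it agrees with a polynomial of degree at most two.

**Theorem 5.2** (doubly exponentially many pieces)**.** *For every rational $\delta\in(0,1)$ there are an insurer, a constant $C$, and open intervals $I_1,I_2,\dots$ with the following properties. For every $n\ge1$, every admissible $h$ and every $\nu\ge Cn$:*

(a) *$W^\nu h$ is piecewise quadratic on $I_n$, with at least $2^{2^n}$ pieces;*

(b) *for initial reserves in $I_n$, the optimal amount first insured in a certain region is unique, and is a piecewise affine function of the reserve with at least $2^{2^n}$ pieces.*

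*In particular, (a) and (b) hold for $Q$ and the infinite horizon problem.*

**Proof.** Let $f$ be the signal of Theorem 4.3. Append an instruction that forms $\kappa f$, and apply Theorem 5.1. The reserve $\bar x+\tau(a-\kappa f(a))$ is strictly increasing in $a$. Let $I_n$ be the image of $(-1,1)$.

By (12), $W^\nu h$ has a continuous selection of subgradients on $I_n$, so it is differentiable there. Since $B'$ is affine, the graph of the derivative is the image of the graph of $f$ under an invertible affine map of the plane. This proves (a).

The graph of the decision in (b) is, up to translation and scaling of the axes, the curve $(a-\kappa f(a),\,a-f(a))$. It too is an invertible affine image of the graph of $f$. For the last statement take $h=Q$. □

**Corollary 5.3** (size of explicit end terms)**.** *For this insurer, let $h$ be admissible and $\nu\ge C$. In any representation (1) of $W^\nu h$, the description of $V$ has at least $2^{\lfloor\nu/C\rfloor}$ inequalities, however many variables and equations it uses. For Korf's starting function, the number of pieces of $W^\nu h$ lies between $2^{2^{\lfloor\nu/C\rfloor}}$ and $2^{O(L^\nu)}$.*

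**Proof.** Write the linear coefficient in (1) as $q-xc$, and let $V$ be given by $k$ inequalities and some equations. For $x>0$ the supremum is finite, so it is attained, by the Frank–Wolfe theorem. If $v$ attains it, then $-c\cdot v\in\partial W^\nu h(x)$.

Fix a subset of the inequalities. Consider the pairs $(x,v)$ satisfying the Kuhn–Tucker conditions, with those inequalities active and the multipliers of the others zero. These pairs form a convex set. Its image under $(x,v)\mapsto(x,-c\cdot v)$ is a convex subset of the graph of $\partial W^\nu h$, and so lies on a line.

Thus $(0,\infty)$ is covered by $2^k$ intervals, on each of which $W^\nu h$ is quadratic, and there are at most $2^k$ pieces. Theorem 5.2 gives the lower bounds. The upper bound follows from the representation with $k=O(L^\nu)$ in [9, Proposition 6.4]. □

With one scenario, Korf's representation has $O(\nu)$ inequalities, and the same count gives only $2^{O(\nu)}$ pieces. Randomness is therefore essential to Theorem 5.2.

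## 6. The infinite horizon problem

One might still hope for an effective description of the limit that bypasses the iterates. We show that no such description allows optimality to be tested.

It is undecidable whether a probabilistic automaton with rational data accepts some word with probability strictly greater than a given rational cut-point [15], [2]. Add one coordinate for the cut-point and one for the acceptance probability, and clear denominators. This gives the following undecidable question. Given nonnegative integer matrices $A_1,\dots,A_D$ and a nonnegative integer vector $n(\emptyset)$, put $n(dw)=A_dn(w)$. Is it true that
$$n_2(w)\le n_1(w)\quad\text{for every word }w\,?\tag{16}$$

**Theorem 6.1** (optimality is undecidable)**.** *Fix a rational $\delta\in(0,1)$. No algorithm decides, given an insurer, a rational reserve and a rational portfolio, whether that portfolio is an optimal first decision in the infinite horizon problem.*

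**Proof.** We may assume that $A_D$ is the identity, since adding such a letter does not affect (16). Let $m$ be an integer exceeding all row sums of the matrices and twice every entry of $n(\emptyset)$.

Use the notation of §5.1, with one label for each coordinate $q$ of $n(w)$ and further labels $P,T,G,O$. For each of $T$, $G$ and $O$, merge its windows into their convex hull. Unless stated otherwise, $g=0$ and a window has no calls or decisions.

- On $J_{q0}$ let $g(x)=n_q(\emptyset)x$. For $d\ge1$, the window $J_{qd}$ has the call $\ell_{q'}(x)$ repeated $A_d(q,q')$ times, for each $q'$.
- On $J_{P0}$ let $g(x)=m|x-x_{P,\emptyset}|$. For $d\ge1$, the window $J_{Pd}$ has the call $\ell_P(x)$ repeated $m$ times.
- At $X_T(y)$ there are decisions $\eta,t$ and calls $X_P(y)-\eta$, $X_1(y)-\eta+t$ and $X_2(y)-\eta-t$.
- At $X_G(y)$ the calls are $X_T(y)$ and $X_G((4d+y)/\beta)$ for $d=1,\dots,D$.
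- At $X_O(y)$ there is a decision $t$ and the call $X_G(y)+t$.

Apply Theorem 3.2 with $m\theta\beta^2<1$ and
$$\psi_T=\theta\Gamma(\eta^2+t^2)+\theta(\eta+t)_+^2,\qquad\psi_O=\theta\Gamma t^2 .$$
Put $H=Q-B$, and recall that $Q=WQ$. By induction on $|w|$, the function $H$ is affine within distance $\varrho\beta^{-|w|}$ of $x_{q,w}$, with slope
$$s_q=\varepsilon(\theta\beta)^{|w|}n_q(w).$$
Likewise $(x_{P,w},p)\in\mathcal G(Q)$ whenever $|p|\le k_w:=\varepsilon m(m\theta\beta)^{|w|}$. Note that $k_w>s_1+s_2$. Compute $l$ such that $k_w<\min(\bar r,\varrho\beta^{-|w|})$ whenever $|w|\ge l$.

Consider such a word, and the reserve $x_{T,w}+\eta$ with first decision $\eta$. Condition (5) reads
$$2\Gamma t+2(\eta+t)_+=s_2-s_1,\qquad2\Gamma\eta+2(\eta+t)_+=p_0+s_1+s_2 .$$
These equations determine $t$ and $p_0$ as continuous functions of $\eta$. At $\eta=0$ both have absolute value at most $s_1+s_2<k_w$. So (6) applies for all small $\eta$ and gives a continuous selection of subgradients. Hence $H$ is differentiable at $x_{T,w}$, with
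$$H'(x_{T,w})=\frac{\theta\,(s_2-s_1)_+}{\Gamma+1}.\tag{17}$$

By (4), the one-sided derivatives on the window of $G$ satisfy
$$H'_\pm(x_{G,w})=\theta H'(x_{T,w})+\frac\theta\beta\sum_dH'_\pm(x_{G,dw}).$$
They are bounded, and $D\theta/\beta<1$. Let $w_0$ consist of $l$ copies of the letter $D$. Iterating shows that $H$ is differentiable at $x_{G,w_0}$, with
$$H'(x_{G,w_0})=\theta\sum_w(\theta/\beta)^{|w|}H'(x_{T,ww_0}).$$
Since $n(ww_0)=n(w)$, formula (17) shows that this derivative vanishes if and only if (16) holds.

At the reserve $x_{O,w_0}$ the minimand in (4) is the convex function $\theta\Gamma t^2+\theta H(x_{G,w_0}+t)$. So the standard portfolio of Lemma 3.1, with every window block at the center of its box, is optimal if and only if (16) holds. The insurer, the reserve and this portfolio are all computable from the matrices and $n(\emptyset)$. □
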